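# The Expressive Power of Positive Data Tree Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive data tree pattern rewriting systems (DTPRS) model evolving XML documents with data, and their pattern reachability problem is decidable. We determine which transformations of documents they can implement. Documents have bounded simple paths and are taken up to renaming of data values. A system may use auxiliary tags and a larger path bound, and it implements a transformation if the outputs it can cover are exactly the permitted ones. We prove that a transformation is implementable if and only if it is monotone and the function sending an output to its minimal inputs is provably total in Peano arithmetic. Guards, queries and invariants are never needed. For data-free machines working on forests we obtain an exact characterization at every height. In particular, an unbounded nondecreasing function is weakly computable by a reset vector addition system with states if and only if its inverse is primitive recursive.

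**Keywords:** active documents, data tree rewriting, expressive completeness, well-structured systems, weak computation.

## 1. Introduction

A language for data-driven services becomes verifiable by giving something up, and its users need to know what has been lost. For query languages, this is settled by completeness theorems, which describe the definable queries without reference to syntax. Decidable models of evolving documents are usually justified by examples and by translations from other models.

Genest, Muscholl and Wu [7] introduced DTPRS as a uniform account of Active XML services. They proved that pattern reachability and termination are decidable for *positive* systems, which have no negated patterns and whose documents have bounded simple paths. Their reachability proof rests on two properties: a larger document can imitate a smaller one, and the minimal documents from which a given one can be covered are computable.

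We ask for the converse. *Which transformations with these two properties can be programmed as positive DTPRS?* One might expect few. A rule cannot test that something is absent, so it never knows that a loop has visited a whole document, and any intermediate result may lose parts without notice.

The answer is that only one further condition applies. Fix a bound on the simple paths of inputs and outputs, identify documents that differ by a renaming of data values, and allow the system its own tags and its own path bound. Then a monotone transformation is implementable exactly when its minimal inputs are computed by a function provably total in Peano arithmetic. It follows that, in this sense, queries and guards add no power, and neither would primitives that move or duplicate subtrees. The condition is one-sided: outputs may grow faster than any given computable function, but they cannot grow too slowly.

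The main step is a way to run an arbitrary computation on a device whose errors cannot be detected. The output is built one subtree at a time. Each new subtree is a copy of some of its siblings, and any error forces the loss of one of these siblings or of the copy, which undoes the extension. Every output can be built in this way, because a large tree of bounded height has many isomorphic siblings.

*Related work:* Abiteboul, Bourhis and Vianu [1] study query completeness for Turing-complete Active XML languages. Rudolph and Thomazo [12] characterize the queries definable by existential rules. In both settings reachability is undecidable.

For well-structured systems [6], the closest work is on nested counter systems, by Decker and Thoma [4] and by Balasubramanian and Schmidt [2]. The latter determine the complexity of coverability at every height for systems with resets. They do so by weakly computing particular functions, namely the Hardy functions and their inverses. Theorem 6 below describes, for a closely related model, *all* the monotone relations computed at each height. To our knowledge no such description was available even at height one. For Petri nets and their pushdown extension, Leroux et al. [9] prove that unbounded weakly computable functions grow at least linearly.

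We borrow several techniques. Simulating a counter machine on a budget is standard in lower bounds [15]. Raising a budget by one unit per successful round goes back to the undecidability proofs for boundedness [5, 10]. Copying and comparing trees by lossy traversals is used in [4, 2]. The necessity half of our theorem is the usual analysis of backward search. The new part is sufficiency, and chiefly Proposition 7.

*Organization of the paper:* Section 2 gives the definitions and the main theorem, and Section 3 explains the idea on an example. Section 4 proves necessity. Section 5 treats machines without data, and Section 6 transfers the result to DTPRS. Section 7 draws consequences. The appendix proves a known length bound in the form that we need.

## 2. Definitions and notations

A *data tree* is a finite unordered tree whose nodes carry tags from a finite alphabet, except that a leaf may carry a value from an infinite domain instead. Its size $|T|$ is its number of nodes. The graph $G(T)$ consists of $T$ and one extra vertex for each value, adjacent to the leaves carrying that value. The *simple paths* of $T$ are those of $G(T)$.

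We write $T\preceq T'$ if some injection from $T$ to $T'$ preserves the root, the parent relation, the tags, the property of being a data leaf, and equality and inequality of values. We identify trees that differ by an isomorphism and a bijective renaming of values. Fix an alphabet $\Sigma$ containing a tag $\mathit{doc}$. For $K\ge1$, let $\mathcal T_K$ be the set of data trees over $\Sigma$ with root tag $\mathit{doc}$ and no simple path longer than $K$. It is downward closed, and it is well-quasi-ordered by $\preceq$ [7].

A rule of a DTPRS [7] matches a tree pattern, its *locator*, injectively into the document. Patterns use child and descendant edges and may compare values by $=$ and $\ne$. The rule can rename matched nodes, delete their subtrees, and append fixed forests below them. These forests may contain matched values, fresh values, and the answers to pattern *queries*. A *guard* is a condition on the document before the step, and the *invariant* is a condition on the result.

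A DTPRS is *positive* for a set of initial trees if its guards and invariant are positive Boolean combinations of patterns, and some number bounds the simple paths of all reachable trees. We call that number a *path bound* of the system. Rules contain no data constants. The DTD of [7] is assumed to be preserved by the rules. It then only serves to bound the depth, as the path bound already does, so we omit it.

For a tag $a$, let $a(T)$ be $T$ placed below a new root tagged $a$. A positive DTPRS *implements* a relation $R\subseteq\mathcal T_K\times\mathcal T_K$ if:

- its alphabet contains $\Sigma$ and two further tags $\mathit{start}$ and $\mathit{stop}$;
- it is positive for the initial trees $\mathit{start}(T)$, $T\in\mathcal T_K$;
- for all $T,U\in\mathcal T_K$, we have $T\,R\,U$ iff $\mathit{start}(T)\to^*W$ for some $W\succeq\mathit{stop}(U)$.

In general, a state *covers* $V$ if it can reach a state above $V$. A relation $R\subseteq Y\times Z$ between well-quasi-ordered sets is *monotone* if $y'\ge y$, $y\,R\,z$ and $z\ge z'$ imply $y'\,R\,z'$. Its *basis function* maps $z$ to the finite, possibly empty, set
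$$\mathrm{bas}_R(z)=\min\{y\mid y\,R\,z\}.$$

We also use unordered *forests* without data, taken up to isomorphism. Their roots have depth 1, and the height is the largest depth. We write $y'\le y$ if $y'$ results from $y$ by deleting subtrees. A *sort* is the set of all forests whose root-to-node label sequences lie in a given finite prefix-closed set. For example, $\mathbb N$ is a sort of height 1. A product of sorts is a sort, by using disjoint labels.

### 2.1 Ordinal-recursive functions

Let $\Omega_1=\omega$ and $\Omega_{h+1}=\omega^{\Omega_h}$. For $\alpha<\varepsilon_0$, let $H^\alpha$ be the Hardy function, with the conventions of [13]. It is nondecreasing. Let $\mathcal C_h$ be the class of functions computable in time $H^\alpha(n)$ for some $\alpha<\Omega_{h+1}$. This is the class $\mathscr F_{<\Omega_h}$ of [14]. The functions in $\bigcup_h\mathcal C_h$ are called *ordinal-recursive*.

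The *norm* $\|\alpha\|$ is the largest coefficient occurring at any level of the Cantor normal form of $\alpha$. For $\alpha>0$ put
$$p_x(\alpha)=\max\{\beta<\alpha\mid\|\beta\|\le x\},$$
and put $p_x(0)=0$. We use three known facts.

- **(F1)** Each $\mathcal C_h$ contains the elementary functions, is closed under composition, and is strictly contained in $\mathcal C_{h+1}$. The class $\mathcal C_1$ consists of the primitive recursive functions. The ordinal-recursive functions are those provably total in Peano arithmetic [14, 16].
- **(F2)** $H^0(x)=x$, and $H^\alpha(x)=H^{p_x(\alpha)}(x+1)$ if $\alpha>0$ and $x\ge\|\alpha\|$ ([13, Lemma 3.1], following [3]).
- **(F3)** Let $\alpha<\Omega_{h+1}$ and let $g$ be an increasing polynomial. The length of sequences $\alpha\ge\alpha_0>\alpha_1>\cdots$ with $\|\alpha_i\|\le g^i(n)$ is bounded by a function of $n$ in $\mathcal C_h$ ([13, Theorem 3.3] and [14, Theorem 4.2]).

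**Theorem 1.** *Let $K\ge1$ and $R\subseteq\mathcal T_K\times\mathcal T_K$. The following are equivalent.*

1. *Some positive DTPRS implements $R$.*
2. *$R$ is monotone and $\mathrm{bas}_R$ is ordinal-recursive.*
3. *Some positive DTPRS without guards, queries or invariant implements $R$.*

The implication from (3) to (1) is trivial. We prove that (1) implies (2) in Section 4, and that (2) implies (3) in Section 6.

## 3. Voucher example

Suppose that a mail-order shop grants up to $f(n)$ vouchers for $n$ paid orders, where $f(n)$ is the number of primes up to $n$. This transformation is monotone. The minimal input for $m\ge1$ vouchers has as many orders as the $m$-th prime, so Theorem 1 applies.

To check a claim for $m$ vouchers, we can simulate a counter machine whose counters draw on a common budget. A zero test is replaced by emptying the counter, so a wrong guess destroys part of the budget. In lower-bound proofs the budget is computed from a constant, and is compared with that constant at the end. Here the budget must depend on $m$, and there is no reliable copy of $m$ to compare it with.

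What we can do is convert the remaining budget back into vouchers, so that an error costs at least one voucher. This is enough if vouchers are claimed one at a time. A round with an error then leaves no more vouchers than had already been approved.

With red and blue vouchers there is a new difficulty, since an error made in claiming a red voucher could be paid for with a blue one. We therefore compute the budget only from the kind being claimed. This budget suffices when that kind is the most numerous, and every output can be assembled in an order where this always holds. In a forest, the role of a kind is played by a family of isomorphic sibling subtrees.

## 4. Limits of positive DTPRS

### 4.1 Scripts

We encode data trees by forests. The encoding refines the depth-first decomposition used in [7], so that every node is described after its parent and after its value. Values have nested scopes, as in depth-bounded processes [11].

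A *script* is a forest of height at most $h_K=K(K+1)$ with three kinds of labels:

- $\mathit{val}$ declares a new value;
- $\mathit{elt}(a,i)$ creates a node tagged $a$, below the node created by the ancestor at depth $i$;
- $\mathit{leaf}(i,j)$ creates a data leaf below the node created by the ancestor at depth $i$, with the value declared by the ancestor at depth $j$.

The ancestor at depth $i$ must be an $\mathit{elt}$ node, except that $i=0$ refers to a root tagged $\mathit{doc}$, which is always present. The ancestor at depth $j$ must be a $\mathit{val}$ node.

Scripts form a sort. A script $y$ describes a data tree $\mathrm{dec}(y)$, in which distinct $\mathit{val}$ nodes stand for distinct values. Clearly $y\le y'$ implies $\mathrm{dec}(y)\preceq\mathrm{dec}(y')$.

**Proposition 2.** *Every $T\in\mathcal T_K$ equals $\mathrm{dec}(y)$ for a script $y$ with one node for each non-root vertex of $G(T)$. In particular $|y|\le2|T|$.*

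*Proof.* Let $F$ be a depth-first search tree of $G(T)$, started at the root of $T$. Its depth is at most $K$. Every edge of $G(T)$ joins a vertex to one of its $F$-ancestors. Hence every connected vertex set has a *top* vertex, which is an $F$-ancestor of all the others.

We build the script recursively. A call receives a set $P$, consisting of the root and the vertices placed on the current script branch, and a component $C$ of $G(T)-P$. The tree nodes in $P$ are closed under $T$-ancestors. Initially $P$ contains only the root, and there is one call for each component.

Let $v$ be the top of $C$. If $v$ is a value, place $v$ alone. Otherwise place, as a chain:

1. the proper $T$-ancestors of $v$ outside $P$, from the highest down;
2. the value of $v$, if it has one and that value is outside $P$;
3. $v$ itself.

These vertices are connected to $v$ outside $P$, so they lie in $C$. There are at most $K+1$ of them. The parent and the value of each have been placed earlier on the branch, which determines its label. Below the chain, recurse on the components of what remains of $C$. Their tops are proper $F$-descendants of $v$, so a branch passes through at most $K$ calls. ∎

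### 4.2 Backward search

A sequence $y_0,y_1,\dots$ is *bad* if $y_i\not\le y_j$ whenever $i<j$. Length bounds for bad sequences of nested multisets are due to [2]. The appendix proves the following form.

**Proposition 3.** *Fix a sort of height at most $h\ge1$ and a constant $c$. The length of bad sequences in this sort with $|y_i|\le c^in$ is bounded by a function of $n$ in $\mathcal C_h$.*

The next statement is the backward algorithm of [6], restricted to a subset of the states as in [8].

**Proposition 4.** *Let $(\mathcal W,\to,\le)$ be an ordered transition system whose states have positive size, and let $\mathcal W_0\subseteq\mathcal W$. Suppose that, for constants $c,h\ge1$:*

- *(a) if $W_1\ge W\to W'$, then $W_1\to W_1'$ for some $W_1'\ge W'$;*
- *(b) if $W\in\mathcal W_0$ has a successor above $V$, then so does some $W_0\in\mathcal W_0$ with $W_0\le W$ and $|W_0|\le c|V|$;*
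- *(c) there is a map $e$ from $\mathcal W_0$ to a sort of height at most $h$ such that $|e(W)|\le c|W|$, and $e(W)\le e(W')$ implies $W\le W'$;*
- *(d) the order, membership in $\mathcal W_0$, successors, and the list of states of a given size are computable in elementary time.*

*Then a function in $\mathcal C_h$ maps each state $V$ to a finite set $\mathcal B$ with the following property. If all states reachable from $W$ lie in $\mathcal W_0$, then $W$ covers $V$ iff $W$ is above a member of $\mathcal B$.*

*Proof.* Start a list with $V_0=V$. Call $V'\in\mathcal W_0$ a candidate if, for some listed $V_j$, it has size at most $c|V_j|$ and has a successor above $V_j$. While some candidate is above no listed state, append it.

The list is bad and $|V_i|\le c^i|V|$. By (c) and Proposition 3, its length is bounded by a function in $\mathcal C_h$. By (d), so is the running time. Let $\mathcal B$ be the final list.

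By (a), every state above a member of $\mathcal B$ covers $V$. For the converse, use induction on the length of a covering run from $W$. The case $W\ge V$ is clear. Otherwise $W$ has a successor above some listed state. By (b), $W$ is above a candidate, and hence above a member of $\mathcal B$. ∎

**Proposition 5.** *If a positive DTPRS with path bound $L$ implements $R$, then $R$ is monotone and $\mathrm{bas}_R\in\mathcal C_{L(L+1)}$.*

*Proof.* Let $\mathcal W$ consist of all data trees over the system's alphabet, and $\mathcal W_0$ of those with no simple path longer than $L$. We check the hypotheses of Proposition 4.

An embedding transports locator matchings, positive conditions and query answers. This gives (a), as in [7, Proposition 6], and with it the monotonicity of $R$. For (c), use Proposition 2 and record the root tag in one extra node. Condition (d) is clear.

For (b), let $W\to W'\succeq V$ with $W\in\mathcal W_0$. Both $W$ and $W'$ have depth bounded by a constant. Select in $W'$ a copy of $V$ and matchings that witness the invariant, together with their ancestors. This makes $O(|V|)$ nodes. Now keep in $W$:

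- the selected nodes that were already present in $W$;
- the image of the locator, and matchings that witness the guard;
- one matching of the query body for each query answer containing a selected node;
- the ancestors of all these nodes.

The resulting tree $W_0$ lies in $\mathcal W_0$ and has size $O(|V|)$. The same rule applies to it at the same place, and its result contains all the selected nodes.

Apply Proposition 4 to $V=\mathit{stop}(U)$. The members of $\mathrm{bas}_R(U)$ are the minimal $T\in\mathcal T_K$ such that $\mathit{start}(T)$ is above a member of $\mathcal B$. They are no larger than the largest member of $\mathcal B$, so exhaustive search finds them. ∎

## 5. Forest machines

A *forest machine of height $h$* has a nondeterministic finite control and finitely many registers. A register holds a forest of height at most $h$ over a finite alphabet. It has a *cursor*, which is either at a node or at the *top*, an imaginary parent of the roots. The instructions on a register are:

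- $\mathit{enter}(a)$: move the cursor to some child labelled $a$;
- $\mathit{add}(a)$: create a child labelled $a$ and move to it;
- $\mathit{leave}$: move to the parent;
- $\mathit{drop}$: delete the subtree at the cursor and move to the parent;
- $\mathit{clear}$: empty the register and move to the top.

An instruction that cannot be executed blocks the run. We assume that the control remembers the label sequence leading to each cursor, and that all cursors are at the top in the initial and final states.

The machine starts with a forest $y$ in its input register and all other registers empty. It *computes* $R\subseteq Y\times Z$ if, for every $y\in Y$, the contents of its output register in the final state range over exactly the forests $z$ with $y\,R\,z$. Machines can be composed and iterated.

A register of sort $\mathbb N$ is a counter with increment, decrement and reset. Conversely, a register of height 1 can be replaced by one such counter per label. Machines of height 1 are therefore reset vector addition systems with states (reset VASS).

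**Theorem 6.** *Let $h\ge1$, let $Y,Z$ be sorts of height at most $h$, and let $R\subseteq Y\times Z$ be monotone. Then $R$ is computed by a forest machine of height $h$ iff $\mathrm{bas}_R\in\mathcal C_h$.*

For necessity, view a configuration as one forest of height at most $h$. It is the disjoint union of the registers, with the cursors marked, and one extra node for the control state. Every instruction satisfies (a) of Proposition 4. For (b), it suffices to keep the old nodes of a copy of $V$, the cursor paths and the control node. Conditions (c) and (d) are immediate. Taking for $V$ the final configuration that contains only the output $z$, we obtain $\mathrm{bas}_R(z)$ by exhaustive search, as in Proposition 5.

The rest of the section proves sufficiency. We first treat elementary basis functions, and then use that case twice to obtain the general one.

### 5.1 Reading and writing

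A *word* of a forest lists opening and closing labels along a depth-first traversal, with siblings in any order. To *write* a register, the machine clears it and then performs $\mathit{add}$ and $\mathit{leave}$ instructions following such a word. To *read* a register, it performs $\mathit{enter}$ and $\mathit{drop}$ instructions, starting and ending at the top, and then clears it.

During a read, each node is entered at most once, and the entered nodes are closed under ancestors. Hence:

> The words that can be read from a register holding $y$ are exactly the words of the forests $y'\le y$.

Reads and writes on different registers can proceed letter by letter in parallel, with other instructions in between. So the machine can *move* or *copy* a register. Every forest obtained in this way is below the original, and some run loses nothing.

Let $E$ be a fixed iterate of $n\mapsto2^n$. There are two counter programs with the following properties.

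- *Inflation* turns $n$ into a number $w\le E(n)$, and can produce $E(n)$.
- *Deflation* turns $w$ into a number $n$ with $E(n)\le w$, and can produce $n$ from $E(n)$.

By composition it suffices to treat $E(n)=2^n$. Inflation starts with $w=1$. For each decrement of $n$, it moves $w$ to another counter and back, adding two units for each unit on the way back. Deflation repeatedly moves $w$ to another counter at the rate of two units for one, moves it back, and increments $n$. It ends by decrementing $w$ once.

### 5.2 Elementary basis functions

**Proposition 7.** *Let $h\ge1$ and let $R\subseteq Y\times Z$ be monotone, with $Y,Z$ sorts of height at most $h$. If $\mathrm{bas}_R$ is computable in elementary time, then $R$ is computed by a forest machine of height $h$.*

*Proof.* For a nonempty forest $z$, let $\mu(z)$ be the largest number of pairwise isomorphic sibling subtrees in $z$, where roots count as siblings. We first observe that $|z|$ is bounded by an elementary function of $\mu(z)$.

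Let $k$ be the number of labels. Let $n_i$ count the forests of height at most $i$ that have no more than $b$ isomorphic siblings anywhere. Then $n_0=1$ and $n_{i+1}\le(b+1)^{kn_i}$. If $\mu(z)\le b$, the top and each node of $z$ have at most $bkn_{h-1}$ children. Since $h$ is fixed, the observation follows.

Fix a counter machine $M$, with true zero tests, that reads a word of a forest $z$ and then a word of a forest $y_0$, and accepts iff $y_0\in\mathrm{bas}_R(z)$. By the usual simulation of Turing machines, the sum of its counters on accepted inputs can be kept elementary in $|z|$. By the observation, we can choose $E$ so that
$$\text{on accepted inputs with $z$ nonempty, this sum never exceeds }E(\mu(z)).\tag{1}$$

**The machine.** Its main registers are *In*, which initially holds the input $y$, and *Out*, which is initially empty. It also has a template register, registers *Ext* and *Ext′*, and counters *cnt* and *bud*.

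The machine first copies *In*, and reads from the copy a word of one of the finitely many members of $\mathrm{bas}_R(\emptyset)$. It then performs any number of rounds and stops. A round clears all registers except *In* and *Out*, and executes five steps.

1. *Extend.* Write an arbitrary tree into the template. Read *Out* and write the same word to *Ext*. Exactly once during this move, at any position, insert the following.
   - Any number of times, read the word of one tree below the cursor of *Out*, while reading the same word from the template. Write this tree to *Ext* with its root *flagged*, and also to a spare register. Then move the spare register to the template and increment *cnt*.
   - Finally read one tree from the template alone, write it to *Ext* with its root flagged, and increment *cnt*.

   The control blocks if *Ext*, with flags ignored, would leave the sort $Z$.
2. *Inflate* *cnt* into *bud*.
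3. *Check.* Simulate $M$. An increment of $M$ takes a unit from *bud*, and a decrement returns one. To take the zero branch of a test, clear the tested counter. The first input of $M$ is read from *Ext* with flags ignored, and is at the same time written to *Ext′* with its flags. The second input is read from a copy of *In*. Continue only if both reads are completed and $M$ accepts. Then move the counters of $M$ back into *bud*.
4. *Deflate* *bud* into *cnt*, which is cleared first.
5. *Trim.* Move *Ext′* to *Out*, erasing the flags and decrementing *cnt* once for each flag read.

**Soundness.** The content of *In* is always below $y$. We show that between rounds the content $z$ of *Out* satisfies $y\,R\,z$. The initial test ensures this for $z=\emptyset$.

Consider a round that starts with $z$ and ends with $z'$. Let $z^+$ be the content of *Ext* after step 1, and let $t_1,\dots,t_b$ be its flagged subtrees in the order written. They are siblings, and *cnt* holds $b$.

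After $t_i$ is written, the template is below $t_i$. Hence $t_b\le t_i$ for all $i$. Moreover, $z^+$ without $t_b$ was read from *Out*, so it is below $z$. Since $t_b$ can take the place of any $t_i$, we obtain, with flags ignored:
$$\text{deleting any one of $t_1,\dots,t_b$ from $z^+$ leaves a forest below $z$.}\tag{2}$$

The forest read in step 5 is below $z^+$, flags included. There are two cases.

*Fewer than $b$ flags are read in step 5.* Then some $t_i$ has disappeared entirely. By (2) we have $z'\le z$, and so $y\,R\,z'$.

*All $b$ flags are read.* Then step 4 produced at least $b$, so *bud* held at least $E(b)$ after step 3. It held at most $E(b)$ before step 3. The sum of *bud* and the counters of $M$ never increases, and it decreases whenever a nonzero counter is cleared. So every zero test was correct, and $M$ really accepts the pair $(z_1,y_0)$ that it read. Thus $y_0\,R\,z_1$. Since $y_0\le y$ and $z'\le z_1$, we get $y\,R\,z'$.

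**Completeness.** Let $y\,R\,z$. We show by induction on $|z|$ that the machine can be between rounds with $y$ in *In* and $z$ in *Out*. This is clear for $z=\emptyset$.

Otherwise let $b=\mu(z)$, choose $b$ siblings isomorphic to some tree $t$, and delete one of them to obtain $z^-$. By monotonicity $y\,R\,z^-$, so the machine can reach $z^-$.

Run one more round without losses. Step 1 uses the template $t$ and flags the remaining $b-1$ copies and the new one, which yields $z$. Step 2 yields $E(b)$. In step 3, read a forest $y_0\le y$ in $\mathrm{bas}_R(z)$ from the copy of *In*. By (1), the budget suffices for a correct accepting simulation. Step 4 recovers $b$, and step 5 moves all of $z$ to *Out*. ∎

### 5.3 Arbitrary basis functions

We need a weak inverse of a Hardy function. Such inverses are built in [2] from dedicated gadgets that compare ordinals. We use the same kind of encoding of ordinals, but obtain the program from Proposition 7.

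**Proposition 8.** *For every $\alpha<\Omega_{h+1}$ there is a forest machine of height $h$, with numbers as input and output, such that:*

- *every output $n$ on input $N$ satisfies $H^\alpha(n)\le N$;*
- *every $n$ is an output on some input.*

*Proof.* Let $O$ be the sort with a single label at each depth below $h$ and with labels $0,\dots,k-1$ at depth $h$. The value of a node at depth $h$ is its label. The value of any other node is the value of the forest of its children. The value of a forest is the natural sum of $\omega^v$ over the values $v$ of its roots.

This identifies $O$ with an initial segment of the ordinals, which contains $\alpha$ if $k$ is large enough. Deleting subtrees does not increase the value. In this proof, inequalities between elements of $O$ compare ordinals.

Define a relation $S$ on $O\times\mathbb N$ by
$$(\beta,u)\;S\;(\gamma,x)\quad\text{iff}\quad\beta\ge p_x(\gamma)\ \text{ and }\ u\ge x+1 .$$
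Since $p_x(\gamma)$ is nondecreasing in $x$ and in $\gamma$, the relation $S$ is monotone for the forest order. The elements of $O$ of norm at most $x$ have elementary size, by the count in Proposition 7. So $p_x(\gamma)$ is computable, and $S$ is decidable, in elementary time.

To bound the minimal inputs, we claim that if $\beta>\delta$, then some subforest $\beta'$ of $\beta$ satisfies $\beta'>\delta$ and $|\beta'|\le|\delta|+1$. List the trees of both forests by decreasing value. If the list of $\delta$ is a proper prefix of that of $\beta$, keep this prefix and one more root. Otherwise keep the common prefix and the first differing tree of $\beta$. Shrink the children of that tree by induction on the height, so that its value still exceeds that of the corresponding tree of $\delta$; at depth $h$ there is nothing to shrink. This proves the claim.

Hence $\mathrm{bas}_S$ is elementary, by exhaustive search, and Proposition 7 gives a machine for $S$.

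Define $\Phi(0,x)=x$, and $\Phi(\gamma,x)=\Phi(p_x(\gamma),x+1)$ for $\gamma>0$. Induction on $\gamma$ shows that $\Phi(\gamma,x)\ge x$ and that $\Phi$ is nondecreasing in both arguments. Consequently $(\beta,u)\,S\,(\gamma,x)$ implies $\Phi(\beta,u)\ge\Phi(\gamma,x)$. By (F2), $\Phi(\gamma,x)=H^\gamma(x)$ whenever $x\ge\|\gamma\|$.

On input $N$, start from $(0,N)$ and apply the machine for $S$ any number of times, reaching some $(\gamma,x)$. Read a fixed word of $\alpha$ from $\gamma$, decrement $x$ exactly $\|\alpha\|$ times, and move the rest to the output. An output $n$ satisfies
$$H^\alpha(n)\le\Phi(\alpha,n+\|\alpha\|)\le\Phi(\gamma,x)\le\Phi(0,N)=N .$$

Conversely, given $n$, iterate $(\gamma,x)\mapsto(p_x(\gamma),x+1)$ from $(\alpha,n+\|\alpha\|)$ until some $(0,N)$ is reached. The reversed sequence is an $S$-chain, so $n$ is an output on input $N$. ∎

*Proof of Theorem 6, sufficiency.* Fix an algorithm that computes $\mathrm{bas}_R(z)$ from a canonical word of $z$ in at most $H^\alpha(|z|)$ steps, where $\alpha<\Omega_{h+1}$. Define $A\subseteq Y\times(Z\times\mathbb N)$ as follows:

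> $y\,A\,(z,N)$ iff $y\,R\,z'$ for every $z'\le z$ on which the algorithm stops within $N$ steps.

The relation $A$ is monotone, and it is decidable in elementary time. Membership requires $y$ to contain, for each of at most $2^{|z|}$ forests $z'$, a basis element of size at most $N$. Keeping only these copies shows that minimal inputs have size at most $2^{|z|}N$. Thus $\mathrm{bas}_A$ is elementary, and Proposition 7 gives a machine for $A$.

On input $y$, run this machine to obtain $(z,N)$. Run the machine of Proposition 8 on $N$ to obtain $n$. Finally move $z$ to the output, decrementing $n$ for each node.

An output $z'$ satisfies $z'\le z$ and $H^\alpha(|z'|)\le N$. So the algorithm stops on $z'$ within $N$ steps, and $y\,R\,z'$. Conversely, if $y\,R\,z$, then $y\,A\,(z,N)$ for every $N$. Choosing an $N$ on which $|z|$ is an output of the second machine, we obtain $z$. ∎

## 6. From forest machines to DTPRS

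We now prove that (2) implies (3) in Theorem 1. Let $R\subseteq\mathcal T_K\times\mathcal T_K$ be monotone, with an ordinal-recursive basis function. Define a relation on scripts by
$$y\,\widetilde R\,z\quad\text{iff}\quad\mathrm{dec}(z)\in\mathcal T_K\ \text{ and }\ T\preceq\mathrm{dec}(y)\text{ for some }T\in\mathrm{bas}_R(\mathrm{dec}(z)).$$
It is monotone, because $R$ and $\mathrm{dec}$ are monotone and $\mathcal T_K$ is downward closed.

If $T\preceq\mathrm{dec}(y)$, keep the script nodes that create a copy of $T$, together with their ancestors. This gives $y'\le y$ with $T\preceq\mathrm{dec}(y')$ and $|y'|\le h_K|T|$. So $\mathrm{bas}_{\widetilde R}$ is ordinal-recursive, by exhaustive search. By Theorem 6, some forest machine $\mathcal M$, of some height $h\ge h_K$, computes $\widetilde R$.

Our DTPRS keeps its control state in the root tag. Each register is a child of the root, with its own tags, and the cursor is indicated in a tag. The instructions $\mathit{enter}$, $\mathit{add}$, $\mathit{leave}$ and $\mathit{drop}$ are rules whose locator is the path to the cursor, extended by one child in the case of $\mathit{enter}$. The instruction $\mathit{clear}$ deletes the register node and appends a new one.

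Nodes of the input and output may carry a *mark* in $\{0,\dots,h_K\}$, also stored in the tag. A marked node is located by a descendant edge. The first rule creates the registers and an empty node $\mathit{pool}$ below the root, and gives mark 0 to the root of the input $T$. Four phases follow.

**Phase 1: collecting distinct values.** Repeat the following any number of times.

- Copy the value $X$ of an input leaf below a new node $\mathit{cand}$, and create an empty node $\mathit{pool}'$.
- One at a time, transfer any number of leaves with value $Y\ne X$ from $\mathit{pool}$ to $\mathit{pool}'$.
- Append $X$ to $\mathit{pool}'$, delete $\mathit{pool}$ and $\mathit{cand}$, and rename $\mathit{pool}'$ to $\mathit{pool}$.

The values in $\mathit{pool}$ are always pairwise distinct, and some run collects all the values of $T$.

**Phase 2: encoding.** Write an arbitrary script $y$ to the input register of $\mathcal M$. On adding a script node at depth $d$, act according to its label.

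- For $\mathit{val}$, transfer a leaf from $\mathit{pool}$ to a new child $\mathit{slot}_d$ of the root.
- For $\mathit{elt}(a,i)$, give mark $d$ to an unmarked child, tagged $a$, of the node marked $i$.
- For $\mathit{leaf}(i,j)$, delete a data leaf that is a child of the node marked $i$ and has the value stored in $\mathit{slot}_j$.

On leaving a $\mathit{val}$ node at depth $d$, delete $\mathit{slot}_d$. On leaving an $\mathit{elt}$ node at depth $d$, delete the subtree of the node marked $d$. At the end, delete $\mathit{pool}$ and what remains of the input.

No input node is used twice, and distinct $\mathit{val}$ nodes receive distinct values. Hence $\mathrm{dec}(y)\preceq T$. Conversely, the script of $T$ from Proposition 2 can be written. The deletions do not obstruct this, because the descendants of a node of $T$ are created by script descendants of the node that creates it.

**Phase 3: computing.** Run $\mathcal M$, obtaining a script $z$ with $y\,\widetilde R\,z$.

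**Phase 4: decoding.** Append to the root a new node $\mathit{doc}$ with mark 0, and read the output register. On entering a script node at depth $d$, act according to its label.

- For $\mathit{val}$, create $\mathit{slot}_d$ with a fresh value.
- For $\mathit{elt}(a,i)$, append a node with tag $a$ and mark $d$ to the node marked $i$.
- For $\mathit{leaf}(i,j)$, append the value of $\mathit{slot}_j$ to the node marked $i$.

On leaving the script node, delete its slot or erase its mark. At the end, erase mark 0 and rename the root to $\mathit{stop}$. A fresh value differs from all values in current slots and in leaves already created. So the tree built is $\mathrm{dec}(z')$ for the script $z'\le z$ that was read.

**Correctness.** Suppose that $\mathit{start}(T)$ covers $\mathit{stop}(U)$. Then there are scripts $y,z$ with $\mathrm{dec}(y)\preceq T$, $y\,\widetilde R\,z$ and $U\preceq\mathrm{dec}(z)$. Monotonicity gives $T\,R\,U$. Conversely, if $T\,R\,U$, then the scripts of $T$ and $U$ are related by $\widetilde R$, and the four phases can produce $U$.

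**Positivity.** There are no guards, queries or invariants, so only the path bound remains to be checked. Remove from the graph of a reachable tree its root and the nodes $\mathit{pool}$, $\mathit{pool}'$, $\mathit{cand}$ and $\mathit{slot}_d$. These are at most $r=h_K+4$ vertices.

What remains consists of registers, and of subgraphs of graphs $G(T')$ with $T'\in\mathcal T_K$, to whose value vertices pendant leaves may be attached. There may also be isolated pairs of a leaf and its value. In Phase 4 we use here that $\mathrm{dec}(z)\in\mathcal T_K$.

A simple path in the remainder has at most $q=\max(2h+1,K+3)$ vertices. A simple path in the whole graph therefore has at most $(r+1)q+r$ vertices. This completes the proof of Theorem 1. ∎

The auxiliary tags can be indexed by their depth. The construction thus introduces no recursion among tags beyond any already present in the inputs and outputs.

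## 7. Consequences

The first consequence is that positive DTPRS absorb other well-structured rewriting formalisms on the same documents.

**Corollary 9.** *Let $\Rightarrow$ be a transition relation on data trees that satisfies condition (a) of Proposition 4 for $\preceq$. Suppose that the minimal trees of $\mathcal T_K$ having a successor above $U\in\mathcal T_K$ are given by an ordinal-recursive function of $U$. Then there is a positive DTPRS, without guards, queries or invariant, with the following property. If all trees reachable from $T$ under $\Rightarrow$ lie in $\mathcal T_K$, then $T$ covers $U$ under $\Rightarrow$ iff $\mathit{start}(T)$ covers $\mathit{stop}(U)$.*

*Proof.* For $T,U\in\mathcal T_K$, let $T\,R\,U$ mean that $T$ or one of its successors is above $U$. This relation satisfies condition (2) of Theorem 1. Allowing Phase 3 to be repeated gives a system that implements the transitive closure of $R$. By (a), every $R$-chain from $T$ to $U$ yields a covering run. Conversely, a covering run within $\mathcal T_K$ is an $R$-chain. ∎

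For example, the corollary applies to rules that move or duplicate a matched subtree. The argument of Proposition 5 bounds the size of their minimal predecessors linearly.

Next let $f:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. Its *inverse* is $f^-(m)=\min\{n\mid f(n)\ge m\}$. A device *weakly computes* $f$ if its largest possible output on input $n$ is $f(n)$. For DTPRS, the number $n$ is represented by $n$ leaves tagged $\mathit{item}$ below $\mathit{doc}$, and these documents are the inputs considered.

**Corollary 10.** *Let $f$ be nondecreasing and unbounded.*

1. *A positive DTPRS weakly computes $f$ iff $f^-$ is provably total in Peano arithmetic.*
2. *A reset VASS weakly computes $f$ iff $f^-$ is primitive recursive.*

*Proof.* The relation $m\le f(n)$ is monotone, and its basis at $m$ is $\{f^-(m)\}$. Part 2 is Theorem 6 for $h=1$, since a final loop of decrements makes every smaller output available. For sufficiency in part 1, close the relation upward in its input within $\mathcal T_2$ and apply Theorem 1. Necessity follows from the proof of Proposition 5, restricted to the inputs considered. ∎

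In particular, every computable function $t$ is dominated by a function that a reset VASS weakly computes. Indeed, let $f(n)$ be the total time a fixed Turing machine takes to write $t(0),\dots,t(n)$ in unary. Then $f\ge t$, and $f^-(m)$ is found by simulating $m$ steps. On the other hand, the inverse of the Ackermann function is weakly computed by a positive DTPRS but by no reset VASS.

Finally, the freedom to enlarge the path bound in Theorem 1 is necessary.

**Corollary 11.** *For every $L$, there is a function that is weakly computed by some positive DTPRS, but by none with path bound $L$, whatever its alphabet.*

*Proof.* By (F1), there is a strictly increasing ordinal-recursive function $g\notin\mathcal C_{L(L+1)}$ with $g(0)=0$. Let $f(n)=\max\{m\mid g(m)\le n\}$, so that $f^-=g$. Corollary 10 gives a system for $f$. The proof of Proposition 5 excludes path bound $L$. ∎

## 8. Conclusion

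On documents with bounded simple paths, positive DTPRS implement exactly the monotone transformations with an ordinal-recursive basis function. Backward search therefore accounts for every restriction that these systems obey, as far as the covering of outputs is concerned. For forest machines, the same holds at each height.

Our simulations preserve coverability only, and say nothing about termination or running time. They also rebuild the output with fresh values. This is invisible to subsequent rules, since the whole document is renamed consistently, but an outside observer who remembers values would notice it. We leave open which transformations can be implemented with the actual values preserved. The difficulty there is that an input and an output may each have short simple paths while their union has long ones.

## Appendix

*Proof of Proposition 3:* We follow the standard method of residuals, which [2] also uses.

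Let $\gamma=\omega^{\gamma_1}+\dots+\omega^{\gamma_m}$ with $\gamma_1\ge\dots\ge\gamma_m$. Define:

- $P(\gamma)$, the sort with $m$ root labels, in which the children of a root with the $i$-th label form a forest of $P(\gamma_i)$;
- $D(\gamma)$, the disjoint union of $P(\gamma_1),\dots,P(\gamma_m)$, with elements of different summands incomparable;
- $s(\gamma)=\sum_i(1+s(\gamma_i))$, which is at least $\|\gamma\|$.

Then $P(\gamma)$ is the set of finite multisets over $D(\gamma)$, and $P(\gamma\oplus\delta)\cong P(\gamma)\times P(\delta)$, where $\oplus$ is the natural sum. Every sort of height at most $h$ is isomorphic to some $P(\gamma)$ with $\gamma<\Omega_h$.

A *reflection* is a map $\rho$ such that $|\rho(u)|\le|u|$, and $\rho(u)\le\rho(v)$ implies $u\le v$. Reflections send bad sequences to bad sequences. Write $X/x=\{u\in X\mid x\not\le u\}$.

*Claim.* There is a polynomial $q_h$ with the following property. If $\gamma<\Omega_h$ and $x\in P(\gamma)$ has size at most $n$, then $P(\gamma)/x$ reflects into $D(\alpha)$ for some $\alpha<\omega^\gamma$ with $s(\alpha)\le q_h(n)s(\gamma)$.

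We use induction on $h$, starting from $\Omega_0=1$ and $q_0=0$. If $x$ is empty, take $\alpha=0$. This covers $h=0$.

Otherwise let $u\not\ge x$. Some tree $t$ of $x$ is below fewer than $n$ trees of $u$, since otherwise the trees of $x$ could be embedded one after another into distinct trees of $u$. Suppose that $t$ has the $i$-th root label and the child forest $x_t$, and that $j<n$ trees of $u$ are above it. Split $u$ into three parts:

- the trees with other root labels, which form an element of $P(\gamma^-)$, where $\gamma^-$ is $\gamma$ without its $i$-th term;
- the $j$ trees above $t$, which give an element of $P(\gamma_i)^j$;
- the other trees with the $i$-th label, which give a multiset over $P(\gamma_i)/x_t$.

By induction, $P(\gamma_i)/x_t$ reflects into some $D(\alpha_t)$ with $\alpha_t<\omega^{\gamma_i}$. So multisets over it reflect into $P(\alpha_t)$. The three parts together send $u$ to $P(\gamma_{t,j})$, where
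$$\gamma_{t,j}=\gamma^-\oplus\underbrace{\gamma_i\oplus\dots\oplus\gamma_i}_{j}\oplus\alpha_t .$$
We have $\gamma_{t,j}<\gamma$, because $\gamma_i<\omega^{\gamma_i}$ and the ordinals below $\omega^{\gamma_i}$ are closed under $\oplus$.

Choosing one pair $(t,j)$ for each $u$ gives a reflection into $D(\alpha)$ for $\alpha=\bigoplus_{t,j}\omega^{\gamma_{t,j}}$. This sum has at most $n^2$ terms, so $q_h(n)=n^2(1+n+q_{h-1}(n))$ works. The claim is proved.

Now take a bad sequence with $|y_i|\le c^in$ in $P(\gamma)=D(\alpha_0)$, where $\alpha_0=\omega^\gamma<\Omega_{h+1}$. Suppose that its tail starting at $y_i$ has been reflected into $D(\alpha_i)$. Apply the claim to the summand that contains the image of $y_i$, and leave the other summands unchanged. This reflects the next tail into some $D(\alpha_{i+1})$ with
$$\alpha_{i+1}<\alpha_i\qquad\text{and}\qquad s(\alpha_{i+1})\le\bigl(1+q_h(c^in)\bigr)\,s(\alpha_i).$$
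Hence $\|\alpha_i\|\le g^i(n+s(\alpha_0))$ for a fixed increasing polynomial $g$, and (F3) bounds the length of the sequence. ∎
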